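# Exact convergence of imitation in cyclic 2×2 games: six samples are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two infinite populations play a cyclic 2×2 game in discrete time. An individual who revises his strategy knows only his own last outcome and those of a finite sample from his population. Hofbauer and Schlag (2000) gave an imitation rule under which, with enough inertia, play circles near the unstable Nash equilibrium. In the same model we give a stationary, strictly improving imitation rule with sample size six under which play converges to the equilibrium. This holds in every cyclic 2×2 game with payoffs in a given bounded interval, from every interior state, and for all positive revision probabilities. One of the two populations can make do with five samples. With any smaller samples, every pair of behavioral rules fails in some cyclic game from almost every initial state. The distance to equilibrium after $t$ rounds is of order $t^{-1/4}$, and no pair of rules with finite samples achieves a better order in all cyclic 2×2 games.

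**Key words:** Imitation – Strictly improving rules – Matching Pennies – Discrete time – Sample size

**JEL-classification:** C72, C73

## 1 Introduction

Mixed equilibria of games between two populations are hard to learn in discrete time. In Matching Pennies each population chases the other, and a step of positive length overshoots. Eshel and Akin (1983) and Crawford (1985) identified the resulting instability. It has since reappeared for other procedures, for instance multiplicative weights (Bailey and Piliouras, 2018).

The familiar remedies ask more of the players. Fictitious play (Brown, 1951) uses the whole history. Optimistic multiplicative weights converge in zero-sum games with small constant steps (Daskalakis and Panageas, 2019; see also Hadiji and Sachs, 2026), but use the expected payoffs of all strategies in two successive rounds.

The work closest to ours is Hofbauer and Schlag (2000). Their individuals have no clock, do not know the game, and see only their own last outcome and those of $n$ others. Their Theorem 2 concerns the sequentially evaluated Proportional Observation Rule SPOR$_n$ of Schlag (1999). The equilibrium $E$ of a cyclic 2×2 game is always unstable under this rule. If everybody revises in each round, the boundary attracts. If $n\ge2$ and the revision probability $\gamma$ is small, there is an attracting closed curve at a distance of order $\sqrt\gamma$ from $E$. For fixed $\gamma$ the gap does not close as $n\to\infty$. To obtain convergence, they suggest leaving the model and letting the rule depend on the number of the round.

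We show that convergence can be had within the model, and we determine how much sampling it takes. The *cubic imitation rule* with sample size six is strictly improving, like SPOR$_n$. Under it, all interior orbits converge to $E$ in every cyclic 2×2 game, whatever the revision probabilities. More precisely, rules with sample sizes $n_1,n_2$ that achieve this exist if and only if
$$\min(n_1,n_2)\ge5\quad\text{and}\quad\max(n_1,n_2)\ge6 .$$
Necessity holds among all behavioral rules of the model. They need not be imitative, improving or continuous, and it is enough to ask for convergence from a set of positive measure in each cyclic game. The rate of convergence is $t^{-1/4}$, which no finite sample size improves in all cyclic games. Throughout, populations are infinite and payoffs lie in a known bounded interval.

The mechanism is a comparison of two effects at distance $r$ from $E$. Under SPOR$_n$ the state turns through an angle of order $\gamma$ per round. Overshooting increases $r$ by a fraction of order $\gamma^2$. Faster adjustment at low average payoffs reduces $r$ by a fraction of order $\gamma r^2$. Near $E$ the first effect wins. If instead a population responds to the *cube* of the payoff difference, the angle is of order $\gamma r^2$ and the two effects become $\gamma^2r^4$ and $\gamma r^4$. Damping can now win at all distances. Estimating the cube takes three pairs of observations, one observation being the individual's own. Damping takes one more.

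Section 2 describes the model and the rule, and Section 3 specializes to cyclic games. Section 4 treats continuous time. Section 5 treats discrete time and ends with the main theorem. Section 6 concludes. The appendix covers the strictly improving property and the remaining 2×2 games.

## 2 Matching and revising

We use the model of Hofbauer and Schlag (2000). Player $k\in\{1,2\}$ has a finite strategy set $S^k$ and payoffs $\pi^k(i,j)$ in a known bounded open interval, which we normalize to $(0,1)$. Each role is filled by an infinite population. A state $(\mathbf p,\mathbf q)$ lists the frequencies of the pure strategies, and payoffs are extended bilinearly.

After each round of random matching, a member of population $k$ may revise with probability $\gamma_k\in(0,1]$. He knows his own strategy and payoff $(i_0,u_0)$ and samples $n_k$ further pairs $(i_1,u_1),\dots,(i_{n_k},u_{n_k})$ from his population. For a randomly chosen individual these $n_k+1$ *observations* are independent. In population 1, each equals $(i,\pi^1(i,j))$, where $(i,j)$ is drawn with probability $p_iq_j$.

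A *behavioral rule* with sample size $n_k$ is an arbitrary map
$$F^k:\bigl(S^k\times(0,1)\bigr)^{n_k+1}\to\Delta(S^k),$$
giving the probabilities of next round's strategies. All members of population $k$ use $F^k$, in every round and every game. Hence
$$p_i^{t+1}=p_i^t+\gamma_1\bigl(\mathbb E\,F^1_i-p_i^t\bigr),\qquad q_j^{t+1}=q_j^t+\gamma_2\bigl(\mathbb E\,F^2_j-q_j^t\bigr).\tag{1}$$

### 2.1 The cubic imitation rule

Let $n\in\{5,6\}$ and $\varepsilon=1/160$. Put
$$Z=\begin{cases}(u_2-u_3)(u_4-u_5)&\text{if } i_2=i_4\ne i_3=i_5,\\0&\text{otherwise,}\end{cases}\qquad
L=\begin{cases}1&\text{if } n=5,\\1-u_6/2&\text{if } n=6.\end{cases}$$
The rule CIR$_n$ adopts strategy $i_1$ with probability
$$\varepsilon L\,\bigl[(u_1-u_0)Z\bigr]_+$$
and otherwise keeps $i_0$. This is the Proportional Imitation Rule of Schlag (1998) with a random weight, possibly negative, computed from the rest of the sample.

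Let $\theta_k=0$ if population $k$ uses CIR$_5$, and $\theta_k=1$ if it uses CIR$_6$. Write $\pi_i=\pi^1(i,\mathbf q)$ and $\bar\pi=\pi^1(\mathbf p,\mathbf q)$. By independence and the identity $[z]_+-[-z]_+=z$, the net flow from strategy $j$ to strategy $i$ is
$$\gamma_1\varepsilon\,p_ip_j(\pi_i-\pi_j)\,\mathbb EZ\;\mathbb EL .$$
Here $\mathbb EZ=2\sum_{j<l}p_j^2p_l^2(\pi_j-\pi_l)^2$ and $\mathbb EL=1-\theta_1\bar\pi/2$. The change in one round is therefore
$$\Delta p_i=\gamma_1\,p_i(\pi_i-\bar\pi)\cdot\varepsilon(2-\theta_1\bar\pi)\sum_{j<l}p_j^2p_l^2(\pi_j-\pi_l)^2,\tag{2}$$
and similarly in population 2.

This is the replicator dynamics times a multiplier. Proposition 3 of Hofbauer and Schlag (2000) shows that $E$ repels whenever the multipliers are strictly positive. The multiplier in (2) escapes that result because it vanishes when all strategies in use earn the same payoff. It is positive at all other states.

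## 3 Cyclic 2×2 games

Let $S^1=S^2=\{1,2\}$ and write the state as $z=(p,q)=(p_1,q_1)\in[0,1]^2$. The game is *cyclic* if, possibly after relabeling strategies,
$$\begin{aligned}\pi^1(1,1)&>\pi^1(2,1),&\pi^1(1,2)&<\pi^1(2,2),\\ \pi^2(1,1)&<\pi^2(1,2),&\pi^2(2,1)&>\pi^2(2,2).\end{aligned}\tag{3}$$
Its unique Nash equilibrium $E=(\hat p,\hat q)$ is interior. Put
$$x=p-\hat p,\qquad y=q-\hat q,\qquad P=p(1-p),\qquad Q=q(1-q).$$
The payoff advantage of strategy 1 is $ay$ for player 1 and $-bx$ for player 2, where
$$0<a,b<2,\qquad a|y|<1,\qquad b|x|<1 .$$

From here to the end of Section 5.1, one population uses CIR$_6$ and the other uses CIR$_5$ or CIR$_6$. Thus $\theta_1+\theta_2\ge1$. By (2), the dynamics is
$$(p,q)\mapsto(p+\xi,\;q+\eta),\qquad \xi=AP^3y^3\phi_1,\qquad\eta=-BQ^3x^3\phi_2,\tag{4}$$
where
$$A=\varepsilon\gamma_1a^3,\qquad B=\varepsilon\gamma_2b^3,\qquad \phi_k=2-\theta_k\pi^k(\mathbf p,\mathbf q)\in[1,2].$$
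We have
$$|\xi|\le2\varepsilon P^3\le P/1280,\qquad|\eta|\le Q/1280,\tag{5}$$
so the open square is forward invariant. Set $\tau=\sqrt{AB}$. Since $(ab)^{3/2}\le4\min(a,b)$,
$$40\tau\le\min(a,b),\qquad\tau\le1/20.\tag{6}$$

## 4 A continuous time benchmark

The differential equation $\dot p=\xi$, $\dot q=\eta$ isolates the damping effect. That multipliers decreasing in the average payoff produce damping is known from Maynard Smith (1982, Appendix J) and Theorem 1 of Hofbauer and Schlag (2000). The latter is proved by area contraction. We need a quantitative version, so we adapt the constant of motion of the replicator dynamics (see Hofbauer and Sigmund, 1988).

Let $\psi_1(q)=\phi_1(\hat p,q)$ and $\psi_2(p)=\phi_2(p,\hat q)$. These functions take values in $[1,2]$, have slopes of modulus at most 1, and satisfy
$$\phi_1=\psi_1-\theta_1axy,\qquad\phi_2=\psi_2+\theta_2bxy .$$
Define
$$U(p)=B\int_{\hat p}^p\Bigl(\frac{s-\hat p}{s(1-s)}\Bigr)^3\psi_2(s)\,ds,\qquad W(q)=A\int_{\hat q}^q\Bigl(\frac{s-\hat q}{s(1-s)}\Bigr)^3\psi_1(s)\,ds,$$
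and put $H=U+W$ and $G=\tau^2x^4y^4$.

**Lemma 1** *The function $H$ tends to infinity at the boundary of the square. In the interior,*
$$16Bx^4\le U\le 2Bx^4/P^3,\qquad16Ay^4\le W\le 2Ay^4/Q^3,\tag{7}$$
$$U'\xi+W'\eta\le-40\tau G.\tag{8}$$

*Proof.* The integrals diverge at 0 and 1. The lower bounds in (7) follow from $s(1-s)\le1/4$. The upper bounds hold because
$$\rho(s):=\frac{s-\hat p}{s(1-s)}=\frac{1-\hat p}{1-s}-\frac{\hat p}{s}$$
is increasing and vanishes at $\hat p$, and likewise with $\hat q$. Finally,
$$U'\xi+W'\eta=\tau^2x^3y^3(\psi_2\phi_1-\psi_1\phi_2)=-(\theta_1a\psi_2+\theta_2b\psi_1)\,G\le-\min(a,b)\,G,$$
and (6) gives (8). □

The only interior orbit of the differential equation that stays in $\{xy=0\}$ is $E$. By LaSalle's principle, $E$ attracts the open square in continuous time.

## 5 The dynamics in discrete time

We first prove convergence under the cubic rules. We then study general maps near $E$ and use the outcome to restrict the sample sizes of arbitrary rules.

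### 5.1 Global behavior under the cubic rules

The decrease in (8) vanishes on the lines $x=0$ and $y=0$, while the discretization error does not. We therefore add a cross term, a standard way of making a Lyapunov function strict (see Malisoff and Mazenc, 2009). The term must be chosen to work on the whole open square and for all games. Define
$$V=H+\tau xy\,(U-W),\qquad D=y\xi-x\eta=AP^3y^4\phi_1+BQ^3x^4\phi_2 .$$
Both $y\xi$ and $-x\eta$ are nonnegative, and $(1-\tau)H\le V\le(1+\tau)H$.

**Lemma 2** *At every interior state, one step of (4) changes $V$ by $\Delta V\le-\tfrac14\tau HD$.*

*Proof.* Let $w=xy$, let $w_+$ be its value after the step, and let $\Delta w=w_+-w=y\xi+x\eta+\xi\eta$. Write $\Delta U=U'\xi+R_1$ and $\Delta W=W'\eta+R_2$. Since $V=(1+\tau w)U+(1-\tau w)W$,
$$\begin{aligned}\Delta V={}&(U'\xi+W'\eta)+\tau(U-W)\Delta w+\tau w_+(U'\xi-W'\eta)\\&+(1+\tau w_+)R_1+(1-\tau w_+)R_2 .\end{aligned}\tag{9}$$
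The first term is bounded in (8). We treat the others in turn.

*The second term.* We have $|\xi\eta|\le4\tau^2P^3Q^3|w|^3\le\tau^2|w|$. Hence $|\xi\eta|^2\le\tau^2|y\xi|\,|x\eta|\le\tau^2D^2$, and so
$$|\xi\eta|\le\tau D,\qquad|\Delta w|\le2D .$$
By (7), $Uy\xi\le4G$ and $-Wx\eta\le4G$. Therefore
$$(U-W)\Delta w=-HD+2(Uy\xi-Wx\eta)+(U-W)\xi\eta\le16G-(1-\tau)HD.\tag{10}$$

*The third term.* Here $U'\xi-W'\eta=\tau^2w^3(\psi_2\phi_1+\psi_1\phi_2)$, and the last factor lies in $[2,8]$. By (7),
$$\tau w^2\le\tfrac12(Ay^4+Bx^4)\le H/32,$$
so $|U'\xi-W'\eta|\le\tau H/4$. Writing $w_+=w+\Delta w$ gives
$$w_+(U'\xi-W'\eta)\le8G+\tfrac12\tau HD.\tag{11}$$

*The remainders.* We have $U''=B(3\rho^2\rho'\psi_2+\rho^3\psi_2')$ and $0<\rho'(s)\le(s(1-s))^{-2}$. Thus
$$|U''(s)|\le\frac{25}{4}\,\frac{B(s-\hat p)^2}{(s(1-s))^4}.$$
For $s$ between $p$ and $p+\xi$, (5) gives $s(1-s)\ge(1-\frac1{1280})P$, and hence $|U''(s)|\le14B(x^2+\xi^2)/P^4$. By Taylor's formula,
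$$|R_1|\le7\bigl(Bx^2\xi^2/P^4+B\xi^4/P^4\bigr).$$
Using $y\xi\le D$, $Ay^4\le H/16$ and $P\le1/4$, we find
$$\xi^4=y\xi\cdot A^3P^9y^8\phi_1^3\le\tfrac18A^2y^4P^8\,HD .$$
Together with $Ay^4\le1$, this yields
$$\frac{Bx^2\xi^2}{P^4}\le\tau\sqrt{\frac{G\cdot HD}{8}}\le\tau\Bigl(G+\frac{HD}{32}\Bigr),\qquad\frac{B\xi^4}{P^4}\le\frac{\tau^2HD}{2048}.$$
So $|R_1|\le\tau(7G+HD/4)$, and by symmetry the same bound holds for $|R_2|$. The weights $1\pm\tau w_+$ are positive with sum 2. Hence the last two terms of (9) add up to at most $\tau(14G+HD/2)$.

Combining this with (8), (10) and (11),
$$\Delta V\le\tau\Bigl[(-40+16+8+14)\,G-\bigl(\tfrac12-\tfrac32\tau\bigr)HD\Bigr]\le-\tfrac14\tau HD.\qquad\square$$

**Proposition 1** *Under (4), $E$ is asymptotically stable, and every interior orbit satisfies $\|z_t-E\|=O(t^{-1/4})$.*

*Proof.* By Lemmas 1 and 2, $V$ is positive except at $E$, tends to infinity at the boundary, and does not increase along orbits. So $E$ is stable, and each interior orbit stays in a compact subset of the open square. By (7), $D\ge\frac12P^3Q^3H$. Along the orbit we therefore have $V_{t+1}\le V_t-cV_t^2$ for some $c>0$. As long as $V_{t+1}>0$, this implies $1/V_{t+1}\ge1/V_t+c$. Hence $V_t\le1/(ct)$, and the lower bounds in (7) give the claim. □

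### 5.2 Local behavior under arbitrary rules

Consider a map
$$T(x,y)=\bigl(x+y^jc_1(x,y),\;y-x^lc_2(x,y)\bigr),\tag{12}$$
where $j,l\ge1$ are integers and $c_1,c_2$ are polynomials that do not vanish at the origin. Call $T$ *rotating* if $j$ and $l$ are odd and $c_1(0)c_2(0)>0$. Given an open square $\mathcal N$ centered at the origin, let $\mathcal C$ be the Borel set of points whose orbit stays in $\mathcal N\setminus\{0\}$ and tends to 0.

**Lemma 3** *The following hold if $\mathcal N$ is small enough.*

1. *If $T$ is not rotating, $\mathcal C$ has Lebesgue measure zero.*
2. *If $T$ is rotating, and either $\min(j,l)=1$ or $c_2/c_1$ is a function of $x$ times a function of $y$, then $\mathcal C$ is empty.*
3. *If $T$ is rotating and $j,l\ge3$, every orbit in $\mathcal C$ satisfies $\liminf t^{1/4}\|(x_t,y_t)\|>0$.*

*Proof.* Below, $c$ and $C$ denote positive constants that may change from line to line. If $j$ and $l$ are odd, the reflection $y\mapsto-y$ reverses the signs of both $c_1$ and $c_2$, so in that case we assume $c_1>0$.

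*Statement 1.* By Fubini's theorem it suffices to show that horizontal lines meet $\mathcal C$ in finite sets.

Suppose first that $j=l=1$, so that $c_1>0>c_2$. On $\mathcal N$ the Jacobian matrix of $T$ has positive entries and column sums greater than 1. Take two points of $\mathcal C$ on a horizontal line. The difference of their orbits, in the appropriate order, remains a nonnegative vector with increasing coordinate sum. This contradicts convergence.

In the remaining cases, both coordinates are monotone along any orbit in $\mathcal C$. Indeed, if $j$ is even, then $x_t$ is monotone. As it tends to 0, it does not change sign, so $y_t$ is monotone too. The case of even $l$ is symmetric. Now let $j,l$ be odd with $jl>1$ and $c_1>0>c_2$. An orbit in $\mathcal N$ that enters the closed first or third quadrant stays there, with $|x_t|$ and $|y_t|$ nondecreasing. Orbits in $\mathcal C$ therefore have $x_ty_t<0$ for all $t$. A jump between the second and fourth quadrants would need $|x|\le C|y|^j$ and $|y|\le C|x|^l$, which is impossible near 0 when $jl>1$. So the signs are constant, and again both coordinates are monotone.

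If $x_t=0$, monotone convergence forces $x_{t+1}=0$ and hence $y_t=0$, which is excluded. Likewise $y_t\neq0$. Thus the orbit lies in one open quadrant, in which $T$ moves points towards both axes. After reflections this quadrant is $\{x>0>y\}$, and there
$$T(x,y)=\bigl(x-|y|^jd_1,\;y+x^ld_2\bigr)$$
with polynomials $d_1,d_2$ that are positive at 0. On the convex set where this quadrant meets $\mathcal N$, all partial derivatives of $T$ are positive and $\partial_xT_1\ge1-C|y|^j\ge1/2$.

Suppose two orbits of $\mathcal C$ in this quadrant start with $x_0>\tilde x_0$ and $y_0=\tilde y_0$. They remain ordered coordinatewise, and
$$x_{t+1}-\tilde x_{t+1}\ge T_1(x_t,y_t)-T_1(\tilde x_t,y_t)\ge(1-C|y_t|^j)(x_t-\tilde x_t).$$
But $\sum|y_t|^j\le C\sum(x_t-x_{t+1})<\infty$. So $x_t-\tilde x_t$ does not tend to 0, a contradiction.

*Statements 2 and 3.* Now $c_1,c_2>0$. Put $\chi=c_2/c_1$ and
$$\tilde H(x,y)=\int_0^xs^l\chi(s,0)\,ds+\int_0^ys^j\,\frac{\chi(0,0)}{\chi(0,s)}\,ds .$$
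Near 0, $\tilde H$ lies between two positive multiples of $x^{l+1}+y^{j+1}$. Let $(\xi,\eta)$ now denote the increment of (12). Then $\Delta\tilde H=\Lambda+\tilde R_1+\tilde R_2$, where $\tilde R_1,\tilde R_2$ are the Taylor remainders of the two integrals and the linear term is
$$\Lambda=x^ly^jc_1\Bigl[\chi(x,0)-\frac{\chi(0,0)\chi(x,y)}{\chi(0,y)}\Bigr].$$
The bracket is smooth and vanishes on both axes, so $|\Lambda|\le Cx^{l+1}y^{j+1}$. It vanishes identically if $\chi$ is a product.

Near 0, the second derivative of the first integral at $s$ is at least $cs^{l-1}$. Hence
$$\tilde R_1\ge c\,\xi^2\int_0^1(1-\sigma)(x+\sigma\xi)^{l-1}d\sigma\ge c\,\xi^2(x^2+\xi^2)^{(l-1)/2}.$$
The last step holds because the integral is homogeneous of degree $l-1$ in $(x,\xi)$ and positive for $(x,\xi)\ne0$. The same argument applies to $\tilde R_2$. So both remainders are nonnegative, and their sum is positive on $\mathcal N\setminus\{0\}$.

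If $j=1$, then $\tilde R_1\ge cx^{l-1}y^2$, so $|\Lambda|\le\tilde R_1/2$ on a small $\mathcal N$. The case $l=1$ is symmetric. Under either hypothesis of Statement 2, $\tilde H$ therefore increases strictly at each step in $\mathcal N\setminus\{0\}$, and $\mathcal C$ is empty.

For Statement 3, we have $\Delta\tilde H\ge-|\Lambda|\ge-C\tilde H^2$. So $1/\tilde H_t$ grows at most linearly. Since $j,l\ge3$, also $\tilde H\le C\|(x,y)\|^4$, and the claim follows. □

### 5.3 Small samples

Fix $\gamma_1,\gamma_2\in(0,1]$. Call a pair of behavioral rules *weakly convergent* if, in every game satisfying (3), the initial states whose orbits tend to $E$ form a set of positive Lebesgue measure. Throughout this subsection we consider such a pair.

As in Hart and Mas-Colell (2003), we vary one player's payoffs while keeping the other's fixed. We also use the classical fact that an expectation over $m$ independent observations is a polynomial of degree at most $m$ in their distribution (compare Halmos, 1946).

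Let $\mathcal M_k$ be the set of payoff matrices of player $k$ that satisfy (3). Any $M\in\mathcal M_1$ and $M'\in\mathcal M_2$ form a cyclic game with equilibrium $(\hat p(M'),\hat q(M))$. The dynamics (1) is a polynomial map
$$T(p,q)=\bigl(p+\gamma_1f_M(p,q),\;q+\gamma_2g_{M'}(p,q)\bigr).$$
Let $M$ have rows $(r,s)$ and $(u,v)$, so that $r>u$ and $s<v$. Put $N=n_1+1$. Conditioning on the number $m$ of observations that show strategy 1 gives
$$f_M=\sum_{m=0}^N\binom Nmp^m(1-p)^{N-m}h_m(q),\qquad h_m(q)=\mathbb E\,K_m(X_1,\dots,X_m;Y_1,\dots,Y_{N-m}).\tag{13}$$
Here $K_m$ is the average of $F^1_1-\mathbf 1\{i_0=1\}$ over the possible positions of these $m$ observations, so it depends only on the rule. The variables are independent. Each $X_i$ equals $r$ with probability $q$ and $s$ otherwise. Each $Y_i$ equals $u$ with probability $q$ and $v$ otherwise. All statements below about population 1 have counterparts for population 2.

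**Lemma 4** *For every $M\in\mathcal M_1$ we have $f_M(\cdot,\hat q)\equiv0$, $f_M\not\equiv0$ and $h_0\equiv h_N\equiv0$. In every game satisfying (3), preimages of null sets under $T$ are null.*

*Proof.* Some orbit tends to $E$, so $E$ is a fixed point. As $M'$ varies, $\hat p$ takes every value in $(0,1)$. Hence $f_M(\cdot,\hat q)\equiv0$, that is, $h_m(\hat q)=0$ for all $m$. If $f_M\equiv0$, only orbits on the line $p=\hat p$ could tend to $E$.

The polynomial $h_N$ does not depend on the second row of $M$. By varying that row we can give $\hat q$ any value in $(0,1)$. So $h_N\equiv0$, and similarly $h_0\equiv0$.

Applying this to both populations, we see that $T$ maps each side of the square into itself. By the Poincaré–Miranda theorem, $T$ maps the square onto itself. By Sard's theorem its Jacobian determinant is not identically zero. Being a polynomial, the determinant vanishes only on a null set. Elsewhere $T$ is a local diffeomorphism, which proves the last claim. □

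We can thus write
$$f_M=(q-\hat q)^{j(M)}c_M,\qquad g_{M'}=-(p-\hat p)^{l(M')}c_{M'},$$
where $j(M),l(M')\ge1$ and the polynomials $c_M(\cdot,\hat q)$ and $c_{M'}(\hat p,\cdot)$ are not identically zero. Call the game *regular* if $c_M(E)\,c_{M'}(E)\ne0$.

In a regular game, $T$ has the form (12) in coordinates centered at $E$. An orbit that tends to $E$ must eventually enter $\mathcal C\cup\{E\}$. By weak convergence and Lemma 4, $\mathcal C$ has positive measure. Lemma 3 now gives:

$$\text{In a regular game, } T \text{ is rotating, } j,l\ge3, \text{ and } c_{M'}/c_M \text{ is not a product.}\tag{14}$$

Here "product" means a function of $p$ times a function of $q$.

**Lemma 5** *Regular games exist. Moreover, there is a finite set $\mathcal X$ such that $(q-\hat q)^3$ divides every $h_m$ whenever $\hat q(M)\notin\mathcal X$.*

*Proof.* Let $J>n_1+n_2+2$. Take any $J$ matrices in $\mathcal M_1$ with distinct values of $\hat q$, and $J$ matrices in $\mathcal M_2$ with distinct values of $\hat p$. Each $c_M(\cdot,\hat q)$ has at most $n_1+1$ zeros, and each $c_{M'}(\hat p,\cdot)$ has at most $n_2+1$. So at most $J(n_1+n_2+2)<J^2$ of the resulting games fail to be regular, and at least one is regular.

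Let $\mathcal X$ be the set of values of $\hat q(M)$ over all matrices with $j(M)\le2$. If $\mathcal X$ were infinite, the preceding argument would give a regular game with $j\le2$, contrary to (14). If $\hat q(M)\notin\mathcal X$, then $(q-\hat q)^3$ divides $f_M$. It divides each $h_m$ because the polynomials $p^m(1-p)^{N-m}$ are linearly independent. □

Call $M\in\mathcal M_1$ *safe* if its second row is constant, so that $s<u=v<r$, and if $\hat q=(u-s)/(r-s)$ does not belong to $\mathcal X$.

**Lemma 6** *If $n_1\le5$ and $M$ is safe, then*
$$f_M=\lambda\,p^3(1-p)^3(q-\hat q)^3\quad\text{for some constant }\lambda\ne0.$$

*Proof.* A rule may ignore observations, so we can take $N=6$. For a safe matrix the $Y_i$ are constant, so $h_m$ has degree at most $m$. By Lemma 5, $h_0\equiv h_1\equiv h_2\equiv0$, and $h_3$ is a constant multiple of $(q-\hat q)^3$. By Lemma 4, $h_6\equiv0$ and $f_M\not\equiv0$. It remains to show that $h_4$ and $h_5$ vanish.

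We first claim that
$$K_m(\sigma,\dots,\sigma;u,\dots,u)=0\qquad\text{for } m\in\{4,5\}\text{ and all }\sigma\ne u\text{ in }(0,1).\tag{15}$$
Take a matrix in $\mathcal M_1$ with first row $(\sigma,\sigma)$, whose second row consists of $u$ and a number on the other side of $\sigma$. Choose that number so that $\hat q\notin\mathcal X$. For this matrix the $X_i$ are constant, so $h_m$ has degree at most $6-m\le2$. By Lemma 5 it vanishes identically. Its value at $q=0$ or at $q=1$ is the left side of (15). This proves the claim.

Return to the safe matrix $M$. By (15), $h_4$ and $h_5$ vanish at $q=0$ and $q=1$. They also have a triple zero at $\bar u:=(u-s)/(r-s)$. Hence $h_4\equiv0$, and
$$h_5(q)=\lambda_u\,q(1-q)(q-\bar u)^3$$
for some constant $\lambda_u$.

Keep $r,s,u$ fixed. Choose $v\in(s,r)\setminus\{u\}$ such that neither
$$\bar v=\frac{v-s}{r-s}\qquad\text{nor}\qquad q^*=\frac{\bar v}{1-\bar u+\bar v}$$
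lies in $\mathcal X$. This excludes only finitely many $v$. The safe matrix with rows $(r,s)$ and $(v,v)$ has its own constant $\lambda_v$.

The matrix with rows $(r,s)$ and $(u,v)$ belongs to $\mathcal M_1$ and has $\hat q=q^*$. When $m=5$ there is a single variable $Y_1$ in (13). Conditioning on it shows that this matrix has
$$h_5(q)=q(1-q)\bigl[\lambda_u\,q(q-\bar u)^3+\lambda_v(1-q)(q-\bar v)^3\bigr].$$
By Lemma 5, the bracket and its derivative vanish at $q^*$.

Put $d=\bar v-\bar u$, so that $0<|d|<1$. Then $q^*-\bar u=(1-q^*)d$ and $q^*-\bar v=-q^*d$. The functions $q(q-\bar u)^3$ and $(1-q)(q-\bar v)^3$ are therefore nonzero at $q^*$. Their logarithmic derivatives there differ by
$$\frac1{q^*}+\frac3{(1-q^*)d}+\frac1{1-q^*}+\frac3{q^*d}=\frac{1+3/d}{q^*(1-q^*)}\ne0 .$$
So their Wronskian at $q^*$ is nonzero, and $\lambda_u=\lambda_v=0$. □

**Proposition 2** *A weakly convergent pair of rules has $\min(n_1,n_2)\ge5$ and $\max(n_1,n_2)\ge6$.*

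*Proof.* If $n_1\le4$, then $f_M$ has degree at most 5 in $p$, which contradicts Lemma 6. So $n_1\ge5$, and likewise $n_2\ge5$.

Suppose $n_1=n_2=5$. Applying Lemma 6 to both populations gives a game with $c_M=\lambda P^3$ and $c_{M'}=\lambda'Q^3$, where $\lambda\lambda'\ne0$. This game is regular and $c_{M'}/c_M$ is a product, contrary to (14). □

### 5.4 The main result

The preceding results combine as follows.

**Theorem 1** *Consider the dynamics (1) with payoffs in $(0,1)$ and any $\gamma_1,\gamma_2\in(0,1]$.*

1. *Suppose one population uses CIR$_6$ and the other uses CIR$_5$ or CIR$_6$. Then in every cyclic 2×2 game the Nash equilibrium $E$ is asymptotically stable and attracts every interior orbit.*
2. *Under these rules, for every cyclic 2×2 game and every interior $z_0\ne E$ there are constants $c,C>0$ such that*
$$c\,t^{-1/4}\le\|z_t-E\|\le C\,t^{-1/4}\qquad\text{for all }t\ge1 .$$
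3. *Suppose $\min(n_1,n_2)\le4$ or $n_1=n_2=5$. Then for every pair of behavioral rules there is a cyclic 2×2 game in which the initial states whose orbits tend to $E$ form a null set.*
4. *For every pair of behavioral rules with finite sample sizes there is a cyclic 2×2 game in which, for almost every initial state, either $z_t\not\to E$ or $\liminf t^{1/4}\|z_t-E\|>0$.*

*Proof.* Statement 1 and the upper bound in Statement 2 are Proposition 1.

No interior state other than $E$ is mapped to $E$ by (4). Indeed, $x+\xi=y+\eta=0$ implies $D=y\xi-x\eta=0$, and hence $x=y=0$. The map (4) is rotating with $j=l=3$, so Lemma 3(3) gives the lower bound in Statement 2.

Statement 3 is Proposition 2.

Statement 4 is immediate if the pair is not weakly convergent. Otherwise choose a regular game, which exists by Lemma 5. By Lemma 4, the initial states whose orbits hit $E$ form a null set. Every other orbit that tends to $E$ enters $\mathcal C$, and by (14), Lemma 3(3) applies to it. □

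## 6 Conclusion

In cyclic 2×2 games, stationary imitators who remember only the last round can learn the mixed equilibrium exactly. Hofbauer and Schlag (2000) showed that two samples, with enough inertia, bring play close to it. Exact convergence in all such games first becomes possible with five samples in one population and six in the other.

The factor $\varepsilon$ in the cubic rule is a form of built-in inertia, and we have not optimized it. Inertia alone does not explain the result, since no amount of it stabilizes $E$ under SPOR$_n$. With a cubic response, one fixed amount serves all games and all interior initial states.

The price is speed. A rule that converges in all cyclic games must respond very weakly to small payoff differences, and this forces the rate $t^{-1/4}$. The lower bounds concern rules that have to work without knowledge of the game. They do not exclude smaller samples or faster convergence for a rule designed for one given game. We make no convergence claim for finite populations or for games with more than two strategies per player.

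## Appendix

### A Further properties of the cubic rules

#### A.1 The strictly improving property

Following Schlag (1998, 1999), a rule for population 1 is *strictly improving* if $\pi^1(\mathbf p^{t+1},\mathbf q^t)\ge\pi^1(\mathbf p^t,\mathbf q^t)$ in every game and state, with strict inequality whenever some strategy in use earns more than the average. This is the class from which SPOR$_n$ was selected.

**Proposition 3** *CIR$_5$ and CIR$_6$ are strictly improving, for any finite strategy sets.*

*Proof.* By (2), the change in average payoff against $\mathbf q$ is
$$\gamma_1\varepsilon(2-\theta_1\bar\pi)\Bigl(\sum_ip_i(\pi_i-\bar\pi)^2\Bigr)\Bigl(\sum_{j<l}p_j^2p_l^2(\pi_j-\pi_l)^2\Bigr).$$
Both sums are nonnegative. They are positive unless all strategies in use earn the same payoff. □

#### A.2 The other 2×2 games

**Proposition 4** *Suppose one population uses CIR$_6$ and the other uses CIR$_5$ or CIR$_6$. Then in every 2×2 game with payoffs in $(0,1)$, every interior orbit converges to a Nash equilibrium.*

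*Proof.* Let $d_1(q)$ and $d_2(p)$ be the payoff advantages of strategy 1 for the two players. They are affine functions. The bounds (5) still hold, so interior orbits stay interior. Along them, $\Delta p$ has the sign of $d_1$ and $\Delta q$ has the sign of $d_2$. By Theorem 1 we may assume that the game is not cyclic. We show that both coordinates are eventually monotone.

If $d_1$ does not change sign on $(0,1)$, then $p_t$ is monotone. So is $d_2(p_t)$, and hence $q_t$ is eventually monotone. The same argument applies if $d_2$ does not change sign.

Otherwise, after relabeling, $d_1=ay$ and $d_2=bx$ with $0<a,b<2$, in coordinates centered at the interior equilibrium. The closed first and third quadrants are forward invariant. By (2), $|\Delta p|\le|y|$ and $|\Delta q|\le|x|$. A jump between the open second and fourth quadrants would thus need $|x|<|y|<|x|$. So the orbit eventually stays in one closed quadrant, where both coordinates are monotone.

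The orbit therefore tends to a fixed point $(p^*,q^*)$. If $d_1(q^*)>0$, then $p^*\in\{0,1\}$ by (2), and $p_t$ eventually increases, so $p^*=1$. Similarly, $d_1(q^*)<0$ implies $p^*=0$. The same holds for player 2, so the limit is a Nash equilibrium. □
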